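\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hZ}{\hat Z}
\newcommand{\hQ}{\hat Q}
\newcommand{\ind}{\perp\!\!\!\perp}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ex}{Example}

\title{Merging arbitrary joint distributions\\ from linearly many data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $N$ data sets covers a random subset of $n$ variables. Causal models of low VC dimension have been proposed as the means of predicting statistical properties of a further, unobserved subset. We show that this task can be solved without any causal or graphical assumption.

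For every distribution on $\R^n$ with an invertible covariance matrix, the \emph{entire joint distribution} of the new subset can be predicted, at relative resolution $\rho$, with squared Hellinger error $O(n\ln(2/\rho)/N)$. The constant is universal. It does not depend on the size of the subsets, on their distribution, or on how close to deterministic the dependences are. The rate is minimax optimal, even for a learner who is told the causal DAG. The key step is a convex program that predicts the covariance matrix of the new subset, and with it the partial correlations of all orders, with squared relative error $O(n/N)$.

For discrete causal models with unknown graph and hidden confounders, a positivity condition turns the prediction of interventions into a merging problem. Then $O(n)$ random experiments with a bounded number of targets predict almost all others. Uniform convergence cannot explain these results, since conditional independence has superpolynomial VC dimension even with a constant margin.
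\end{abstract}

\section{Introduction}

Different studies of one system rarely measure the same variables. Given data on subsets $S_1,\dots,S_N$ of $X_1,\dots,X_n$, one would like to say something about a subset $S$ that no study has covered. Integrative causal inference \citep{Tsam} does so by fitting a joint causal model. \citet{Janzing} turned this into a learning problem in which $S_1,\dots,S_N,S$ are drawn independently from one distribution. He bounded the VC dimension by $O(n)$ for colliderfree paths, by $O(n\log n)$ for polytrees and by $O(n^2)$ for directed acyclic graphs (DAGs). Such bounds yield good predictions provided that some model in the class fits the data, and that we can find it.

\paragraph{Is the causal model needed?}
Both \citet{Janzing} and \citet{JFV} ask why the prediction should pass through a causal model. They argue that causal models supply an inductive bias that probability theory lacks. For a single prescribed set this is true: outside degenerate cases, $P_{X,Z}$ and $P_{Y,Z}$ do not determine $P_{X,Y}$ \citep{LOVO}.

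For the learning problem the answer is different. Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) determines the minimax error of predicting the whole distribution of the variables in $S$, over essentially \emph{all} joint distributions and all ways of drawing subsets. It is of order
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac{n\ln(2/\rho)}{N}\Big\},\qquad 2^{-n/2}\le\rho\le 1 .
\end{equation}
Here $\rho$ is a resolution: every linear combination of the variables is resolved up to $\rho$ times its own standard deviation. The lower bound already holds for a known DAG. The upper bound follows the scheme
\begin{equation}\label{eq:scheme}
\begin{array}{c}
\hbox{distributions of observed subsets}\\ \downarrow\\
\hbox{a joint Gaussian with nearly the right covariance on most subsets}\\ \downarrow\\
\hbox{a joint distribution with nearly the right marginal on most subsets.}
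\end{array}
\end{equation}
Three further results concern specific parts of the causal approach.

\paragraph{Partial correlations without a DAG}
A principal application in \citet{Janzing} is to predict partial correlations from a DAG. The first step of \eqref{eq:scheme} predicts them to any fixed accuracy from $O(n)$ data sets, in polynomial time (Theorem~\ref{thm:linear}). It needs no sparsity, faithfulness or low rank, and no bound on the condition number or on the size of conditioning sets.

\paragraph{Test outcomes versus data}
If each data set is reduced to a yes/no statement about conditional independence, then superpolynomially many are needed in the absence of assumptions (Theorem~\ref{thm:vc}). A restriction of the model class is thus indispensable once the marginal distributions have been discarded.

\paragraph{Interventions}
\citet{Janzing} hypothesized that predicting interventions may be a case of merging distributions. We prove a precise version under positivity alone (Theorem~\ref{thm:do}).

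\paragraph{Earlier work}
For \emph{finite alphabets}, a bound linear in $n$ is implicit in the analysis of iterative proportional fitting \citep{Csiszar} and of multiplicative weights \citep{HR}. It also follows from work on learning quantum states; see \citet{Aaronson} and in particular \citet[Theorem~6]{GA}. We claim no novelty for that case. These arguments are governed by the relative entropy between the truth and an initial guess. For real variables this quantity is unbounded, even among Gaussians.

Single entries of a correlation matrix can be predicted with \emph{additive} error from $O(n)$ observations \citep{SS,Christiano}. This does not control partial correlations. Our convex program uses the log-determinant, as do \citet{Dempster} and \citet{Christiano}. The new ingredient is a leave-one-out inequality in relative error that involves no bound on the range of the regularizer. It removes the unbounded quantity from both steps of \eqref{eq:scheme}.

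\vspace{0.3cm}
Section~\ref{sec:why} gives two examples and Section~\ref{sec:formal} defines the task. Section~\ref{sec:capacity} explains why VC theory does not apply. Section~\ref{sec:bounds} proves the rate \eqref{eq:rate} and discusses running time. Section~\ref{sec:do} treats interventions.

\section{Why merging can succeed without a causal model}\label{sec:why}

A correlation matrix has about $n^2/2$ free entries, so $O(n)$ pairs may seem far too few. However, dependences cannot be numerous, strong and unrelated at once.

\begin{Ex}[unrelated dependences are weak]
Take $n/2$ uncorrelated causes and $n/2$ effects. Let each effect have correlation $\pm\gamma$ with $b$ of the causes, the signs being arbitrary. Bessel's inequality gives $b\gamma^2\le1$. Hence there are at most $n/(2\gamma^2)$ signs. If there are more signs than data sets, then $\gamma^2\le n/(2N)$, and predicting zero is nearly right.
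\end{Ex}

This suggests the rate $n/N$. The difficulty lies at the other extreme.

\begin{Ex}[dependences on many scales]\label{ex:scales}
Let $X_1=W_1$ and $X_{i+1}=2X_i+W_{i+1}$ with independent standard Gaussians $W_i$. All correlations among the last $n/2$ variables are exponentially close to $1$. An entrywise approximation therefore says nothing about their partial correlations, although that of $X_{i+1}$ and $X_{i+2}$ given $X_i$ is $2/\sqrt5$. The relative entropy to the product of the marginals is $\frac12\sum_i\ln\mathrm{Var}(X_i)$, which is of order $n^2$. Larger coefficients make it arbitrarily large.
\end{Ex}

A general method must find all these scales, in unknown directions, at a cost that does not depend on how far apart they are.

\section{The formal setting}\label{sec:formal}

For $S\subset[n]:=\{1,\dots,n\}$ we write $P_S$ for a marginal distribution and $Z_S$ for a principal submatrix.

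\subsection{Distributions and their resolution}

We call a distribution $P$ on $\R^n$ \emph{standardized} if its variables have mean $0$ and variance $1$ and its correlation matrix $\Sigma$ is invertible. Means and variances concern single variables, so each data set can be standardized separately.

\begin{Def}[resolution]
For $0<\rho\le1$, the distribution $P$ at resolution $\rho$ is the convolution $P^\rho:=P*\cN(0,\rho^2\Sigma)$.
\end{Def}

The marginal $P^\rho_S=P_S*\cN(0,\rho^2\Sigma_S)$ depends on $P_S$ only. Since the noise is proportional to the signal in every direction, nearly deterministic linear relations survive. Correlations and partial correlations are unchanged. So are joint independence and the existence of a linear additive noise model. Indeed, if a linear image of $X_S$ has independent components before or after smoothing, then its covariance is diagonal, and the Gaussian factor in its characteristic function is a product. Non-linear conditional independence need not be preserved. Theorem~\ref{thm:lower} will show that some finite resolution is unavoidable.

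We compare distributions by the squared Hellinger distance $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$. Recall that $H$ is a metric that dominates total variation, and that $H^2$ is jointly convex and does not increase under Markov kernels. Relative entropy is denoted by $\KL$.

\begin{Def}[relative error]
For symmetric $A$ and positive definite $C$, let
\[
d(A,C):=\|C^{-1/2}AC^{-1/2}-I\|_F .
\]
\end{Def}

The Frobenius norm is not normalized by the dimension, which makes $d$ a strong measure.

\begin{Lem}[what the relative error controls]\label{lem:d}
Let $A,C$ be positive definite and $d:=d(A,C)$.
\begin{enumerate}
\item[(a)] $H^2(\cN(0,A),\cN(0,C))\le2\min\{1,d^2\}$.
\item[(b)] Every partial correlation computed from $A$ differs from the one computed from $C$ by at most $2\min\{1,d\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Let $1+e_j>0$ be the eigenvalues of $C^{-1/2}AC^{-1/2}$. Then
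\[
1-\tfrac12H^2=\prod_j\Big(1-\frac{e_j^2}{(2+e_j)^2}\Big)^{1/4}\ge1-\sum_je_j^2=1-d^2 .
\]
(b) Assume $d<1$, so that $(1-d)C\preceq A\preceq(1+d)C$. Principal submatrices and Schur complements are monotone and homogeneous. Hence the $2\times2$ residual covariance matrices $A',C'$ obey the same inequalities. Rescale both so that $C'$ has unit diagonal. Then all entries of $A'-C'$ have modulus at most $d$. For $a:=A'_{12}/\sqrt{A'_{11}A'_{22}}$ we get $|a-A'_{12}|=|a|\,|1-\sqrt{A'_{11}A'_{22}}|\le d$, and so $|a-C'_{12}|\le2d$.
\end{proof}

\subsection{The prediction task}

A \emph{design} is an arbitrary distribution $\mu$ on the non-empty subsets of $[n]$. The learner does not know it. We represent a data set by the estimates that it provides for its own variables.

\begin{Def}[data set]
A data set is a random triple $D=(S,C,\tilde P)$. Here $S\sim\mu$, the positive definite matrix $C$ estimates $\Sigma_S$, and the distribution $\tilde P$ has a density and estimates $P_S^\rho$. The estimation errors are
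\[
\eta_1:=\E\,d(\Sigma_S,C)^2,\qquad \eta_2:=\E\,H^2(\tilde P,P^\rho_S).
\]
Data sets are called \emph{exact} if $\eta_1=\eta_2=0$.
\end{Def}

For instance, the sample covariance of $m\ge8k$ Gaussian observations of $k$ variables has $\eta_1=O(k^2/m)$ for every $\Sigma$, by the moments of the inverse Wishart distribution.

The learner receives independent copies $D_1,D_2,\dots$ of $D$ and is tested on the set $S$ of a further independent copy. Expectations refer to all of these. If $\mu$ is spread over many more sets than there are data sets, then $S$ is typically unobserved.

\section{Capacity of the class of all distributions}\label{sec:capacity}

It is natural to try to bound the VC dimension of all distributions as predictors of conditional independence, perhaps after excluding weak dependences. A result from cryptography shows that this attempt must fail.

\begin{Thm}[superpolynomial VC dimension with a margin]\label{thm:vc}
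There are $n^{\Omega(\log n/(\log\log n)^2)}$ statements of the form $X_1\ind X_2\,|\,X_K$ about $n$ binary variables with the following property. For every labeling of them as true or false, there is a joint distribution in which the true ones hold and each false one has conditional mutual information of one bit.
\end{Thm}

\begin{proof}
We use the $\ell$-party protocol for conditional disclosure of secrets of \citet{LVW}. For every $f:\{0,1\}^\ell\to\{0,1\}$ it provides a uniform bit $Y$ and random strings $M_{j,a}$ ($j\in[\ell]$, $a\in\{0,1\}$) of $L=2^{O(\sqrt\ell\log\ell)}$ bits each. The tuple $M_x:=(M_{1,x_1},\dots,M_{\ell,x_\ell})$ determines $Y$ if $f(x)=1$, and is independent of $Y$ if $f(x)=0$.

Let $X_1$ be an independent uniform bit and $X_2:=X_1\oplus Y$. The remaining variables are the bits of all the strings. Then $I(X_1;X_2\,|\,M_x)=I(Y;M_x)=f(x)$ bits. Thus $2\ell L+2$ variables shatter $2^\ell$ statements, and $n$ variables allow $\ell=\Omega((\log n/\log\log n)^2)$.
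\end{proof}

By the standard VC lower bound, no learner can predict these statements from polynomially many truth values. Nor are unobserved marginals logical consequences of observed ones. Let $f$ vanish exactly on the observed tuples $M_x$. The laws of the strings given $Y=0$ and given $Y=1$ then agree on every observed tuple and have disjoint supports on every other one. Our bounds will therefore concern particular merging rules, and not every distribution that fits the data.

\section{Generalization bounds}\label{sec:bounds}

\subsection{Linear properties}

Given pairs $(S_t,C_t)$, let $\hZ$ minimize
\begin{equation}\label{eq:program}
\frac12\sum_t d(Z_{S_t},C_t)^2+\frac12\sum_{i=1}^n(Z_{ii}-1)^2-\ln\det Z
\end{equation}
over positive definite $n\times n$ matrices $Z$. The objective is strictly convex. On a sublevel set the diagonal is bounded, by Hadamard's inequality, and the determinant is bounded away from $0$. So $\hZ$ exists and is unique. There is no tuning parameter, and interior point methods solve the problem to any prescribed number of digits in polynomial time \citep{NN}.

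\begin{Thm}[merging covariance matrices]\label{thm:linear}
Let $(S_t,C_t)$ be any finite family of pairs, and let $\hZ^{-t}$ be the solution of \eqref{eq:program} with the $t$-th pair omitted. For every correlation matrix $\Gamma$,
\begin{align}
\tr(\hZ^{-1}\Gamma)&\le n+\frac12\sum_td(\Gamma_{S_t},C_t)^2,\label{eq:trace}\\
\sum_t\min\big\{1,d(\hZ^{-t}_{S_t},C_t)^2\big\}&\le32\,n+16\sum_td(\Gamma_{S_t},C_t)^2.\label{eq:loo}
\end{align}
In particular, if $\hZ$ is computed from $N$ independent data sets, a further data set satisfies
\begin{equation}\label{eq:linrisk}
\E\min\big\{1,d(\hZ_S,C)^2\big\}\le\frac{32\,n}{N+1}+16\,\eta_1 .
\end{equation}
\end{Thm}

The proof is a stability argument in the spirit of \citet{BE}. It rests on two properties of $-\ln\det$ known from barrier methods \citep{NN}. Its slope towards any feasible point is at most $n$, and its curvature is of order one in relative coordinates.

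\begin{proof}
Treat the diagonal terms in \eqref{eq:program} as $n$ additional pairs $(\{i\},1)$ that are never omitted. Let $s$ run over all pairs, and put
\[
A_s(Z):=C_s^{-1/2}Z_{S_s}C_s^{-1/2},\qquad R_s(Z):=A_s(Z)-I .
\]
The maps $A_s$ are linear. Stationarity of $\hZ$ means that
\begin{equation}\label{eq:stat}
\sum_s\langle R_s(\hZ),A_s(\Delta)\rangle=\tr(\hZ^{-1}\Delta)\qquad\hbox{for all symmetric }\Delta .
\end{equation}

\emph{Training error.} Take $\Delta=\hZ-\Gamma$. Then $A_s(\Delta)=R_s(\hZ)-R_s(\Gamma)$, and the right side of \eqref{eq:stat} is $n-\tr(\hZ^{-1}\Gamma)$. From $\langle a,a-b\rangle\ge\frac12\|a\|^2-\frac12\|b\|^2$ we obtain
\begin{equation}\label{eq:train}
\frac12\sum_s\|R_s(\hZ)\|_F^2+\tr(\hZ^{-1}\Gamma)\le n+\frac12\sum_s\|R_s(\Gamma)\|_F^2 .
\end{equation}
Both terms on the left are non-negative, and $R_s(\Gamma)=0$ for the additional pairs. This proves \eqref{eq:trace}.

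\emph{Stability.} Fix $t$ and let $r:=\|R_t(\hZ)\|_F$. We claim that
\begin{equation}\label{eq:stab}
\min\{1,\|R_t(\hZ^{-t})\|_F\}\le4r .
\end{equation}
We may assume $r\le1/4$. Put $\Delta:=\hZ^{-t}-\hZ$ and subtract from \eqref{eq:stat} the corresponding equation for $\hZ^{-t}$. This gives
\begin{equation}\label{eq:diff}
\tr\big((\hZ^{-1}-(\hZ^{-t})^{-1})\Delta\big)=\langle R_t(\hZ),A_t(\Delta)\rangle-\sum_{s\ne t}\|A_s(\Delta)\|_F^2\le r\,\|A_t(\Delta)\|_F .
\end{equation}
Let $B:=\hZ^{-1/2}\Delta\hZ^{-1/2}$ have eigenvalues $b_j>-1$, and let $x:=\|B\|_F$. The left side of \eqref{eq:diff} equals
\[
\sum_j\frac{b_j^2}{1+b_j}\ \ge\ \frac{x^2}{1+x}.
\]
Let $W$ be the product of $C_t^{-1/2}$ with the rows of $\hZ^{1/2}$ indexed by $S_t$. Then $A_t(\Delta)=WBW^T$ and $WW^T=I+R_t(\hZ)$. Hence $\|A_t(\Delta)\|_F\le(1+r)x$, and \eqref{eq:diff} yields
\[
\frac{x}{1+x}\le r(1+r)\le\frac5{16}.
\]
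It follows that $1+x\le\frac{16}{11}$, and then $x\le\frac{20}{11}r$. Therefore $\|R_t(\hZ^{-t})\|_F\le r+(1+r)x\le\frac{36}{11}r$, which proves \eqref{eq:stab}.

Squaring \eqref{eq:stab}, summing over $t$ and using \eqref{eq:train} gives \eqref{eq:loo}. For $N+1$ independent data sets, all terms on the left of \eqref{eq:loo} have the same expectation. With $\Gamma=\Sigma$ this gives \eqref{eq:linrisk}.
\end{proof}

\begin{Cor}[partial correlations of all orders]
Let $\epsilon$ be the largest difference between a partial correlation computed from the future data set and its prediction from $\hZ$, over all pairs and all conditioning sets within $S$. Then $\E\,\epsilon^2\le128\,n/N+64\,\eta_1$.
\end{Cor}

This follows from \eqref{eq:linrisk} and Lemma~\ref{lem:d}(b). For exact data sets, thresholding at $\gamma/2$ thus separates all vanishing partial correlations within $S$ from all those of modulus at least $\gamma$, except with probability $512\,n/(\gamma^2N)$.

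Note that \eqref{eq:loo} involves no randomness. In \emph{any} collection of exact data sets, all but $32n/\epsilon^2$ of the covariance matrices are predicted from the others with relative error below $\epsilon\le1$. Nor does \eqref{eq:loo} require that the data sets come from one joint distribution. Since $\Gamma$ is arbitrary, the program competes with all linear causal models at once, including those with confounders or cycles.

\subsection{Arbitrary properties}

The second step of \eqref{eq:scheme} is one pass of iterative proportional fitting. The accounting by relative entropy is that of \citet{Csiszar}. To tolerate estimation errors we move only half way to each observed marginal, a device from robust Hellinger tests \citep{Baraud}. We allow general maps in place of projections, and write $\varphi Q$ for the image of $Q$ under $\varphi$.

\begin{Lem}[damped proportional fitting]\label{lem:ipf}
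Let $R,Q_1$ be distributions with $\KL(R\|Q_1)<\infty$. Let $(\varphi_t,\tilde P_t)$, $t\le N$, be independent copies of a random pair $(\varphi,\tilde P)$. Here $\varphi$ is one of finitely many measurable maps, and $\tilde P$ is absolutely continuous with respect to $\varphi Q_1$. Define
\[
\frac{dQ_{t+1}}{dQ_t}:=\frac12\Big(1+\frac{d\tilde P_t}{d(\varphi_tQ_t)}\circ\varphi_t\Big),\qquad \hQ:=\frac1N\sum_{t=1}^NQ_t .
\]
Then, with $\varphi$ independent of $\hQ$,
\[
\E\,H^2(\varphi\hQ,\varphi R)\le\frac{12\,\KL(R\|Q_1)}{N}+110\,\E\,H^2(\tilde P,\varphi R).
\]
\end{Lem}

\begin{proof}
Since $dQ_{t+1}/dQ_t\ge1/2$, all $Q_t$ are equivalent probability measures and all $\KL(R\|Q_t)$ are finite. Fix $t$. Let $f,\tilde f,g$ be the densities of $\varphi_tR$, $\tilde P_t$, $\varphi_tQ_t$ with respect to $\varphi_tQ_1$. Put
\[
\bar g:=\frac{g+\tilde f}2,\qquad u:=\sqrt{g/\bar g}-1\in[-1,\tfrac12],\qquad h:=H(g,\bar g),\qquad e:=H(f,\tilde f).
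\]
The decrease of relative entropy is
\[
\Delta_t:=\KL(R\|Q_t)-\KL(R\|Q_{t+1})=-2\int f\ln(1+u)\ge-2\int fu .
\]
We have $\int\bar gu^2=h^2$. From $\int\bar g(1+u)^2=1$ we get $\int\bar gu=-h^2/2$. As $\tilde f=\bar g(1-2u-u^2)$ and $u\ge-1$,
\[
\int\tilde fu=-\tfrac52h^2-\int\bar gu^3\le-\tfrac32h^2 .
\]
Write $f-\tilde f=2v\sqrt{\tilde f}+v^2$ with $v:=\sqrt f-\sqrt{\tilde f}$. The Cauchy--Schwarz inequality and $\tilde f\le2\bar g$ give
\[
\int(f-\tilde f)u\le2\sqrt2\,he+\tfrac12e^2 .
\]
Thus $\Delta_t\ge3h^2-4\sqrt2\,he-e^2\ge2h^2-9e^2$.

Next, $\tilde f-g=2(\bar g-g)$ and $\sqrt{\bar g}\le(\sqrt g+\sqrt{\tilde f})/\sqrt2$ imply the pointwise bound $|\sqrt{\tilde f}-\sqrt g|\le(2+\sqrt2)|\sqrt{\bar g}-\sqrt g|$. So $H^2(g,\tilde f)\le12h^2$, and
\[
H^2(g,f)\le24h^2+2e^2\le12\Delta_t+110e^2 .
\]
Sum over $t$. The $\Delta_t$ add up to at most $\KL(R\|Q_1)$. Since $\varphi_t$ is independent of $Q_t$, taking expectations and using the convexity of $H^2$ completes the proof.
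\end{proof}

For variables with $q$ values we can start from the uniform distribution, and exact marginals give
\begin{equation}\label{eq:finite}
\E\,H^2(\hQ_S,P_S)\le12\,n\ln q/N
\end{equation}
without any smoothing. In particular, the statements constructed in Theorem~\ref{thm:vc} can be predicted from $O(n)$ marginals.\footnote{If $f(x)=1$, the law of $(X_1,X_2,M_x)$ has Hellinger affinity at most $1/\sqrt2$ with every conditionally independent law, by Cauchy--Schwarz. So it suffices to threshold the distance of $\hQ_S$ to the set of such laws.}

For real variables no fixed $Q_1$ works. Even $\cN(0,\hZ)$ may be arbitrarily far from $P^\rho$, because $P$ can be almost degenerate in directions that no data set sees. We therefore apply the lemma to a \emph{different} joint distribution, which agrees approximately with $P^\rho$ on most subsets. Inequality \eqref{eq:trace} places it within relative entropy $O(n\ln(2/\rho))$ of a known Gaussian.

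\begin{Thm}[merging arbitrary distributions]\label{thm:main}
Given $2N$ independent data sets, compute $\hZ$ from the first $N$. Compute $\hQ$ from the other $N$ as in Lemma~\ref{lem:ipf}, with $\varphi_t$ the projection onto $S_t$ and $Q_1:=\cN(0,(1+\rho^2)\hZ)$. There is a universal constant $c$ such that, for every standardized $P$, every design and every $0<\rho\le1$,
\[
\E\,H^2(\hQ_S,P^\rho_S)\le c\Big(\frac{n\ln(2/\rho)}{N}+\eta_1+\eta_2\Big).
\]
\end{Thm}

\begin{proof}
Let $R:=P*\cN(0,\rho^2\hZ)$. It depends on the first $N$ data sets only.

\emph{$R$ has nearly the right marginals.} The distributions $R_S$ and $P^\rho_S$ arise from $\cN(0,\hZ_S)$ and $\cN(0,\Sigma_S)$ by the same Markov kernel, namely scaling by $\rho$ and convolving with $P_S$. Compare both Gaussians with $\cN(0,C)$. Lemma~\ref{lem:d}(a) and \eqref{eq:linrisk} give
\[
\xi:=\E\,H^2(R_S,P^\rho_S)\le4\,\E\min\{1,d(\hZ_S,C)^2\}+4\eta_1\le\frac{128\,n}{N}+68\,\eta_1 .
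\]

\emph{$R$ is close to $Q_1$.} For each $x\in\R^n$,
\[
\KL\big(\cN(x,\rho^2\hZ)\,\|\,Q_1\big)=\frac n2\ln(1+\rho^{-2})+\frac{x^T\hZ^{-1}x-n}{2(1+\rho^2)} .
\]
The distribution $R$ is the mixture of these Gaussians over $x\sim P$, and $x^T\hZ^{-1}x$ has mean $\tr(\hZ^{-1}\Sigma)$. Convexity of relative entropy and \eqref{eq:trace} yield
\[
K:=\E\,\KL(R\|Q_1)\le n\ln(2/\rho)+N\eta_1/4 .
\]

\emph{Fitting.} We have $\E\,H^2(\tilde P,R_S)\le2\eta_2+2\xi$. Apply Lemma~\ref{lem:ipf} conditionally on the first $N$ data sets and average over them. This gives $\E\,H^2(\hQ_S,R_S)\le12K/N+220(\eta_2+\xi)$. By the triangle inequality,
\[
\E\,H^2(\hQ_S,P^\rho_S)\le24K/N+440\,\eta_2+442\,\xi . \qedhere
\]
\end{proof}

Up to a constant factor and the term \eqref{eq:rate}, unobserved sets are thus predicted as accurately as observed sets are estimated. All predictions are marginals of one joint distribution, so they never contradict each other. For smooth densities the resolution can be eliminated.

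\begin{Cor}[no smoothing in the target]
Let $P$ have a density $p$ whose standardized Fisher information $J:=4\int\|\Sigma^{1/2}\nabla\sqrt p\|^2$ is at most $Ln$, where $L\ge1$. With exact data sets and $\rho^2=1/(LN)$,
\[
\E\,H^2(\hQ_S,P_S)=O\big(n\ln(2LN)/N\big).
\]
\end{Cor}

\begin{proof}
The squared Hellinger distance between $P$ and its translate by $z$ is at most $\int(z^T\nabla\sqrt p)^2$. Averaging over $z\sim\cN(0,\rho^2\Sigma)$ gives $H^2(P^\rho_S,P_S)\le H^2(P^\rho,P)\le\rho^2J/4\le n/(4N)$.
\end{proof}

The quantity $J$ is invariant under invertible linear maps. For a linear additive noise model it is therefore the sum of the corresponding quantities of the noise terms, whatever the DAG and the coefficients are.

\subsection{Knowing the DAG does not improve the rate}

\begin{Thm}[lower bound]\label{thm:lower}
There is a universal $c'>0$ such that the following holds for $n\ge2$, $N\ge1$ and $2^{-n/2}\le\rho\le1$. There are a DAG $G$ and a design on sets of size at most two such that every learner with $N$ exact data sets has expected squared Hellinger error at least
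\[
c'\min\{1,\ n\ln(2/\rho)/N\}
\]
in predicting $P^\rho_S$, for some standardized $P$ that is Markov relative to $G$. The learner may know $G$ and the design. The bound $c'\min\{1,n/N\}$ holds already for Gaussian distributions on the chain $X_1\to\dots\to X_n$.
\end{Thm}

\begin{proof}
Suppose that $P$ depends on $m$ bits and that there are sets $T_0,\dots,T_m$ with three properties. The marginal on $T_0$ is fixed. The marginal on $T_j$ depends on bit $j$ only. The two possible values of $P^\rho_{T_j}$ have $H^2\ge1/4$.

Give each $T_j$ with $j\ge1$ the probability $p:=\min\{1/m,1/(2N)\}$, and give the rest to $T_0$. Draw the bits uniformly. With probability $mp(1-p)^N\ge mp/2$, the test set is an unobserved $T_j$ with $j\ge1$. Its bit is then independent of the data, and the triangle inequality shows that the expected error is at least $1/16$. So the overall error is at least
\begin{equation}\label{eq:bits}
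\tfrac1{32}\min\{1,m/(2N)\}.
\end{equation}
In both constructions below, $T_0=\{1\}$ and the other $T_j$ are the edges of $G$.

For the chain, give adjacent variables the correlation $\pm1/2$ according to $m=n-1$ bits. The two Gaussians for an edge have $H^2=2-\sqrt3>1/4$ at every resolution. This proves the last claim, and also the first one when $\rho>1/8$.

For $\rho\le1/8$ put $b:=\lfloor\log_2(1/\rho)\rfloor-2$, so that $1\le b\le\lfloor n/2\rfloor$. Let $G$ be a simple $b$-regular bipartite graph with $\lfloor n/2\rfloor$ nodes on each side, directed from left to right. Add an independent variable if $n$ is odd. There are $m=b\lfloor n/2\rfloor=\Omega(n\ln(2/\rho))$ edges.

Before standardization, each variable is an integer with $b+1$ binary digits, one for each incident edge and one private digit. The private digits and the digits on the left are independent and uniform. An edge's digit on the right is a copy or the complement of its digit on the left, according to the bit of that edge. This distribution is Markov relative to $G$, and the private digits make $\Sigma$ invertible. The marginal on an edge depends only on the bit of that edge.

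Smoothing adds noise of variance at most $\rho^24^{b+1}/12\le1/48$ to each variable. By Chebyshev's inequality, rounding recovers both endpoints of an edge, and hence its bit, with probability at least $5/6$. The two smoothed marginals therefore have total variation distance at least $2/3$, so $H^2\ge4/9$. Now apply \eqref{eq:bits}.
\end{proof}

By Lemma~\ref{lem:d}(a), the chain also shows that the term $n/N$ in \eqref{eq:linrisk} is optimal.

\subsection{Running time}

The first step of \eqref{eq:scheme} is efficient, whereas the second may take exponential time. This appears to be unavoidable, even for \eqref{eq:finite}.

We use the assumption that the local generator of \citet{Goldreich} is pseudorandom, in the form stated by \citet{DV}. It says that for every $s>1$ there are $k$ and $g:\{\pm1\}^k\to\{\pm1\}$ with the following property. Draw a uniform secret $\sigma\in\{\pm1\}^m$ and $m^s$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the values $g(\sigma_{i_1},\dots,\sigma_{i_k})$ from uniform signs with advantage above $1/3$.

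\begin{Thm}[hardness for general designs]\label{thm:hard}
Under this assumption, for every integer $s\ge1$ there are $k$ and $\epsilon>0$ such that no polynomial-time learner, given $n^s$ exact marginals on $k$ out of $n$ binary variables, has expected squared Hellinger error at most $\epsilon$ for all distributions and designs.
\end{Thm}

\begin{proof}
Take $k$ and $g$ for the exponent $s+1$. Write $g(y)=\sum_{A\subset[k]}\hat g(A)\prod_{a\in A}y_a$ and $\kappa:=\sum_A|\hat g(A)|\le2^{k/2}$. Draw $A$ with probability $|\hat g(A)|/\kappa$. Then draw $U\in\{\pm1\}^k$ uniformly subject to $\prod_aU_a=\operatorname{sign}\hat g(A)$. Define $n=km$ variables by $X_{a,i}:=U_a\sigma_i$ if $a\in A$, and $X_{a,i}:=U_a$ otherwise. The marginal on $\{(1,i_1),\dots,(k,i_k)\}$ is
\[
x\mapsto2^{-k}\big(1+\kappa^{-1}g(\sigma_{i_1},\dots,\sigma_{i_k})\,x_1\cdots x_k\big).
\]
It can be computed from the value of $g$, and its two possible forms have total variation distance $1/\kappa$. By Markov's inequality, a learner with $\epsilon=2^{-k}/40$ predicts a new value of $g$ from $n^s$ earlier ones with probability at least $0.9$. For uniform signs this probability is $1/2$. Since $n^s<m^{s+1}$ for large $m$, the assumption is violated.
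\end{proof}

For uniformly drawn tuples, as in the polytree scenario of \citet{Janzing}, the obstacle disappears. One observation per data set is then enough.

\begin{Thm}[efficient merging for the uniform design]\label{thm:uniform}
Let $P$ be any distribution on $[q]^n$ and $k\ge2$. Suppose that each of $2N$ data sets consists of one observation of $X_S$, with $S$ uniform in $[n]^k$, and that $N\ge n\ln(2nq)$. For every integer $1\le r<nq$ there are tables $\hat T_S$, with entries computable in polynomial time, such that
\[
\E\sum_{x\in[q]^k}\big(\hat T_S(x)-P_S(x)\big)^2\le\frac kr+5k\sqrt{\frac{n\ln(2nq)}N}+\frac{r^k}N .
\]
\end{Thm}

\begin{proof}
Let $V\in\{0,1\}^{nq}$ be the vector of indicators of the events $X_i=a$. The tensor $T:=\E\,V^{\otimes k}$ lists all tables $P_S$. The matrix $M:=\E\,VV^T$ is positive semidefinite with trace $n$. An observation provides indices $v_j=(i_j,X_{i_j})$. With unit vectors $e_v$, the quantities $B:=n^2e_{v_1}e_{v_2}^T$ and $Y:=n^ke_{v_1}\otimes\dots\otimes e_{v_k}$ have means $M$ and $T$.

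Let $\tilde M$ be the symmetrized average of $B$ over the first $N$ data sets. Let $\Pi$ project onto the eigenvectors of its $r$ largest eigenvalues. Let $\hat T$ be the average of $\Pi^{\otimes k}Y$ over the other $N$ data sets.

In operator norm, $\|B\|=n^2$ and $\|\E BB^T\|,\|\E B^TB\|\le n^3$. With $\lambda:=n\ln(2nq)/N\le1$, the matrix Bernstein inequality \citep[Corollary~6.2.1]{Tropp} gives
\[
\E\|\tilde M-M\|\le n\big(\sqrt{2\lambda}+2\lambda/3\big)\le2.5\,n\sqrt\lambda .
\]
By Weyl's inequality, every unit vector $w$ with $\Pi w=0$ satisfies $w^TMw\le\theta:=n/r+2\|\tilde M-M\|$.

\emph{Bias.} A fiber of $T$ along the first mode has the form $\E[V1_F]$, where the event $F$ fixes the values of $X_{i_2},\dots,X_{i_k}$. By Cauchy--Schwarz, $\|(I-\Pi)\E[V1_F]\|^2\le\theta P(F)$. The sum over all fibers is at most $\theta n^{k-1}$. The operator $I-\Pi^{\otimes k}$ is dominated by the sum of the $k$ projections $I-\Pi$ acting on single modes. Since $T$ is symmetric, $\|T-\Pi^{\otimes k}T\|_F^2\le k\theta n^{k-1}$.

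\emph{Variance.} Put $\pi(i):=\sum_a\Pi_{(i,a),(i,a)}$, which has average $r/n$. Then $\|\Pi^{\otimes k}Y\|_F^2\le n^{2k}\prod_j\pi(i_j)$. As the $i_j$ are independent, $\E\|\hat T-\Pi^{\otimes k}T\|_F^2\le n^kr^k/N$.

The two errors are orthogonal. Add them and divide by $n^k$.
\end{proof}

For fixed $k$, $q$ and accuracy, $O(n\log n)$ data sets thus suffice. In comparison, noisy completion of general low-rank tensors of order three is believed to need about $n^{3/2}$ entries in polynomial time \citep{BM}. Earlier methods for completing probability tables assume low rank \citep{KSF}. The bias estimate is related to the fact that approximate independence of most pairs implies that of most $k$-tuples \citep{BC}.

\section{Predicting the impact of interventions}\label{sec:do}

Let $X_1,\dots,X_n$ take $q$ values and be generated by an acyclic causal model with conditionals $P(x_i\,|\,pa_i,u)$. Here $U$ is an arbitrary hidden root that may influence all variables. The graph and the conditionals are unknown. In contrast to \citet{ABDK}, we restrict neither degrees nor confounding.

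An \emph{experiment} $e=(I,x,S)$ sets $k$ variables $X_I$ to $x$ and records $X_S$. Call the resulting distribution $P_e$. The targets $I$ lie in a set $\mathcal I$ of manipulable variables, and we assume \emph{positivity} with a known $\delta>0$:
\[
P(x_i\,|\,pa_i,u)\ge\delta\qquad\hbox{for all }i\in\mathcal I\hbox{ and all }x_i,pa_i,u .
\]

\citet{Janzing} suggested describing experiments as marginals that involve the regime variables $F_i$ of \citet{Pearl}. To obtain a bound from this idea, we need one joint distribution in which each experiment corresponds to an event of substantial probability. Requiring all other $F_i$ to be idle would destroy this property. Positivity makes the requirement unnecessary, through the splitting construction of \citet{Nummelin}.

\begin{Thm}[merging experiments]\label{thm:do}
Draw $N$ experiments independently from an arbitrary distribution. Suppose that each comes with an estimate of its $P_e$, independently and in the same way, with expected squared Hellinger error $\eta$. There is a predictor $\hat P_e$ such that, for a further independent experiment,
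\[
\E\,H^2(\hat P_e,P_e)\le\frac{24\,n\ln q}{\delta^kN}+220\,\eta .
\]
\end{Thm}

\begin{proof}
For $i\in\mathcal I$ introduce independent roots $F_i$. Each takes every value in $[q]$ with probability $\delta$ and is idle otherwise. If $F_i$ is not idle, set $X_i:=F_i$. If it is idle, draw $X_i$ from $(P(\cdot\,|\,pa_i,u)-\delta)/(1-q\delta)$. Averaging over $F_i$ restores the original conditional. Hence, under the joint law $R$ of $(F,X)$, conditioning on $F_I=x$ alone produces the intervention $do(X_I=x)$.

Let $\varphi_e(F,X)$ be $X_S$ if $F_I=x$, and a symbol $*$ otherwise. Then $\varphi_eR$ consists of $\delta^kP_e$ and the mass $1-\delta^k$ at $*$. The experiment estimates it with expected squared error $\delta^k\eta$. Let $Q_1$ be the product of the known law of $F$ and the uniform law of $X$, so that $\KL(R\|Q_1)\le n\ln q$. Lemma~\ref{lem:ipf} yields
\[
\E\,H^2(\varphi_e\hQ,\varphi_eR)\le12\,n\ln q/N+110\,\delta^k\eta .
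\]
Let $\hat P_e$ be the law of $X_S$ under $\hQ$ given $F_I=x$. Put $w:=\hQ(F_I=x)>0$ and $a:=1-\frac12H^2(\hat P_e,P_e)\in[0,1]$. Dropping the contribution of $*$, we get
\[
H^2(\varphi_e\hQ,\varphi_eR)\ge w+\delta^k-2a\sqrt{w\delta^k}\ge\delta^k(1-a^2)\ge\tfrac12\delta^kH^2(\hat P_e,P_e).\qedhere
\]
\end{proof}

The factor $n/\delta^k$ is necessary in general. Let $\mathcal I$ consist of $k$ independent uniform variables, so that $\delta=1/q$, and let every other variable be an unknown $\{0,1\}$-valued function of them. Experiments that record one variable then reveal $(n-k)/\delta^k$ unrelated bits, one at a time, and the argument for \eqref{eq:bits} applies.

Positivity cannot be dropped either. Let $n/2$ binary variables be $0$ unless manipulated, and let the others be unknown functions of them. There are then $\frac n2\binom{n/2}{k}$ unrelated bits, so of the order of $n^{k+1}$ experiments are needed for fixed $k$.

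\section{Conclusions}

When variable sets are drawn at random, the mere existence of a joint distribution is a sufficient inductive bias for merging. Linearly many data sets predict the distribution of most unobserved sets at any fixed resolution, and in the worst case knowledge of the DAG gains only a constant factor. This matters when causal discovery is validated by predicting unobserved statistics. Once $N$ is much larger than $n$, such predictions can be accurate without any causal content. A causal model should therefore be compared with a baseline such as \eqref{eq:program}.

The results also indicate where causal assumptions remain useful. Our bounds concern a typical set and not a prescribed one, and they are void for $N<n$. They do not separate exact independence from very weak dependence. They require estimates of the observed marginals, which for large non-Gaussian sets need many samples. Finally, by Theorem~\ref{thm:vc}, some restriction of the model class is unavoidable when only conditional independences are reported.

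\end{document}
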